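# Decentralized Monotone Decisions in Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Qualitative synergy between a decision and an observation implies that an optimal choice rises with the observation. This paper asks whether the same is true when several decisions serve one utility function but are made on different information. Known results on supermodular games supply monotone equilibria, which may be far from optimal.

Consider networks of finite ordered variables in which all influences and synergies on chance variables are positive, and utility is supermodular and nondecreasing in the chance variables. We show that a graph guarantees a monotone, globally optimal strategy for all such models if and only if every decision observes all of its chance ancestors.

The sufficiency theorem also admits correlated background variables, some of them hidden, provided that each decision's beliefs about them rise with what it observes. In particular, a finite supermodular team making simultaneous decisions with monotone beliefs has a monotone optimum. Neither concavity nor uniqueness of equilibrium is required.

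## 1. Introduction

Wellman's qualitative probabilistic networks (QPNs) [21] describe a decision problem by signs. Influences give the direction in which one variable moves another, and synergies give the direction in which two influences interact. Their main use is the *monotone decision property* [21, Section 7.3]: if an action and an observation are synergistic on utility, a planner may discard every rule that lowers the action as the observation rises.

A QPN may contain many decision variables, but the argument for this property is that of a single decision maker. Suppose that an internist chooses a dose after reading one test, and a surgeon chooses a procedure after reading another. Every sign in the network is positive. May the planner still assume that each responds monotonically to his or her own test?

### 1.1. Motivation

Three difficulties separate this question from the centralized one.

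(1) *There is no last decision.* The internist's best rule depends on the surgeon's whole rule, and conversely. Backward induction has nowhere to begin.

(2) *Local optimality says too little.* Monotone rules can be best replies to each other without being jointly optimal. Decreasing rules can be best replies to each other as well.

(3) *Actions can carry messages.* When one decision affects what another observes, the cheapest code need not respect the order of the variables.

We shall see that the third difficulty is a real obstruction, and that the first two can be overcome.

### 1.2. Preview of the paper

Section 2 defines the models and gives an example. Section 3 states the main theorem: a finite synergistic model with nested information and monotone beliefs has a monotone optimal strategy. Section 4 develops the comparison principle behind it. Section 5 shows in what sense the two informational conditions are necessary, and that the conclusion cannot be sharpened. Section 6 returns to the example, and Sections 7 and 8 discuss earlier work and limitations. Proofs are collected in Appendix A.

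## 2. Networks with Separate Decision Makers

### 2.1. Network models

Let $G$ be a directed acyclic graph on a finite set $V=B\cup C\cup D$. The three parts are the *background*, *chance*, and *decision* variables. Those in $C\cup D$ are called *foreground* variables. Write $pred(a)$ for the direct predecessors of $a$ and $pred^*(a)$ for its ancestors.

Variable $a$ takes a value $x_a\in\{0,\dots,m_a\}$, and assignments to sets of variables are ordered coordinatewise. A *model* on $G$ consists of:

- a joint distribution $\pi$ for the assignment $\theta$ to $B$;
- for each $c\in C$, a table $T_{c,k}(y)=\Pr(x_c\ge k\mid y)$, where $1\le k\le m_c$ and $y$ is an assignment to $pred(c)$;
- a real utility function $u$, which may depend on any of the variables.

Background variables have no incoming links, since all dependence among them is carried by $\pi$. An ordinary network is the case $B=\emptyset$.

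Links into a decision say what it observes. A *rule* $\sigma_d$ maps assignments to $pred(d)$ to values of $d$. A *strategy* is a rule for each decision, and it is *optimal* if it maximizes expected utility over all strategies. Randomization cannot improve on this maximum. A strategy is *monotone* if all its rules are nondecreasing.

### 2.2. Example: A divided treatment plan

The background consists of a hidden severity $\theta_0$ and three readings $z_1,z_2,z_3$. An internist sees $z_1$ and chooses a dose $a$. A surgeon sees $z_2$ and chooses the extent $b$ of a procedure. The dose promotes a favorable response $c$. Later the internist chooses a maintenance dose from $(z_1,z_3,c)$, while a therapist chooses a level of rehabilitation from $(z_1,z_2,c)$.

Even the first two decisions show why equilibrium reasoning is inadequate. Let $z_1,z_2$ be fair binary variables that agree with probability $0.9$. Let $a,b$ be binary, with

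$$u=a(2z_1-1)+b(2z_2-1)-3|a-b|.$$

In each of the following strategies, each rule is the unique best reply to the other.

| Strategy | Expected utility |
|---|---|
| $a=b=1$ | $0$ |
| $a=b=0$ | $0$ |
| $a=z_1,\ b=z_2$ | $0.7$ |
| $a=1-z_1,\ b=1-z_2$ | $-1.3$ |

The theory of supermodular games guarantees that the greatest and least equilibria are monotone [19]. These are the first two rows, and they ignore the tests. The optimum is the third row. The fourth shows that being an equilibrium does not explain why the optimum is monotone.

## 3. The Monotone Decision Property

### 3.1. Qualitative conditions

For a function $f$, a variable $a$, and $1\le l\le m_a$, put

$$\partial_{a,l}f=f|_{x_a=l}-f|_{x_a=l-1}.$$

This is a function of the remaining arguments of $f$.

**Definition 3.1** (*Synergistic model*). A model is synergistic if:

(Y1) every $T_{c,k}$ is nondecreasing, and so is $\partial_{a,l}T_{c,k}$ for every foreground $a\in pred(c)$;

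(Y2) $\partial_{a,l}u$ is nondecreasing for every foreground $a$, and is nonnegative when $a\in C$.

In the notation of [21], (Y1) asserts $S^+$ and $Y^+$, and (Y2) asserts $Y_U^+$ and $U^+$. Nothing is assumed about synergy between two background variables. The effect of a decision on utility may have either sign, so tradeoffs are allowed.

Other sign patterns are covered by reversing the orders of variables. Reversing all of them gives the case of positive, subsynergistic tables, such as the noisy OR, with chance variables that lower utility.

### 3.2. Informational conditions

**Definition 3.2** (*Nested graph*). $G$ is nested if $pred^*(d)\setminus D\subseteq pred(d)$ for every decision $d$.

Thus a decision that sees an outcome also sees the chance events and background readings that led to it. Decisions that do not affect each other's observations may have unrelated information. If decisions observe only background variables, the graph is automatically nested.

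**Definition 3.3** (*Monotone beliefs*). Let $Z_d=pred(d)\cap B$. Decision $d$ has monotone beliefs if

$$E[\phi(\theta)\mid z]\le E[\phi(\theta)\mid z']$$

for all nondecreasing $\phi$ and all assignments $z\le z'$ to $Z_d$ that have positive probability.

This is first-order stochastic dominance for vectors. By Strassen's theorem [15], it holds iff the two conditional distributions have a coupling with $\theta\le\theta'$. It is vacuous when $B=\emptyset$.

### 3.3. Monotone optimal strategies

**Theorem 3.1.** *Suppose that a model is synergistic, its graph is nested, and every decision has monotone beliefs. Then some optimal strategy is monotone.*

A familiar condition on $\pi$ gives monotone beliefs for every pattern of observation.

**Corollary 3.2.** *A synergistic model on a nested graph has a monotone optimal strategy if $\pi$ is strictly positive and*

$$\pi(\theta\wedge\theta')\,\pi(\theta\vee\theta')\ge\pi(\theta)\,\pi(\theta')\quad\text{for all }\theta,\theta'. \tag{1}$$

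For simultaneous decisions with one reading each, finiteness can be dropped.

**Corollary 3.3.** *Let $\theta$ be a random vector in $[0,1]^m$. Let each of finitely many decisions take values in $[0,1]$ and observe one coordinate $z_d$ of $\theta$. Suppose that $u$ is continuous and has increasing differences between each decision and every other variable. Suppose also that, for each $d$, a version of the law of $\theta$ given $z_d$ is stochastically nondecreasing in $z_d$. Then some monotone strategy is optimal among all Borel strategies.*

## 4. Comparing Two Networks

Theorem 3.1 follows from a comparison between two models. The induction adds background variables that are not ordered at all, so the comparison must allow arbitrary relations on the background.

### 4.1. Comparable models

Call a model *regular* if:

- its graph is transitively closed;
- every table gives positive probability to every value;
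- decisions *tremble*: with a fixed probability $\rho\in(0,1)$, independently, the value prescribed by a rule is replaced by a uniform value. Successors see the realized value.

An assignment to a set of variables is *possible* if its background part has positive probability. In a regular model, a possible assignment has positive probability under every strategy.

Let $M,M'$ be regular models with the same graph, domains, and $\rho$. Give each background variable an arbitrary binary relation on its finite domain, and give each foreground variable the relation $\le$. For assignments to the same set of variables, write $y\preceq y'$ if $y$ is possible in $M$, $y'$ is possible in $M'$, and they are related in every coordinate.

Fix a *margin* $\eta>0$. For a foreground variable $a$, write $f\le_a f'$ if, whenever $y\preceq y'$,

$$
\begin{aligned}
0\le f(y)&\le f'(y') &&\text{in case } a\in C,\\
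f(y)+\eta&\le f'(y') &&\text{in case } a\in D.
\end{aligned}
$$

**Definition 4.1** (*Comparable pair*). $(M,M')$ is comparable with margin $\eta$ if:

(C1) for each decision $d$ and assignments $z\preceq z'$ to $Z_d$, the distributions $\pi(\cdot\mid z)$ and $\pi'(\cdot\mid z')$ have a coupling with $\theta\preceq\theta'$;

(C2) $T_{c,k}\le_c T'_{c,k}$, and $\partial_{a,l}T_{c,k}\le_c\partial_{a,l}T'_{c,k}$ for all foreground $a\in pred(c)$;

(C3) $\partial_{a,l}u\le_a\partial_{a,l}u'$ for all foreground $a$.

Rules $\sigma_d,\sigma'_d$ are *related* if $y\preceq y'$ implies $\sigma_d(y)\le\sigma'_d(y')$.

### 4.2. Freezing variables

A set $F$ of foreground variables is *closed* if it contains every foreground predecessor of its members. Once rules are fixed for the decisions in $F$, the joint distribution on $B\cup F$ is determined. To *freeze* $F$ is to move it into the background with this distribution, deleting its incoming links and keeping the relation $\le$.

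**Lemma 4.1.** *In a comparable pair, fix related rules for the decisions in a closed set $F$.*

(1) *Let $F_0\subseteq F$ be closed, and let $y\preceq y'$ be assignments to $B\cup F_0$. The distributions on $B\cup F$ given $y$ and given $y'$ have a coupling supported on $\preceq$.*

(2) *Freezing $F$ gives a comparable pair with the same margin.*

### 4.3. The value of an increment

Let $N(a)$ be the set of foreground variables other than $a$ and its successors. It is closed. Fix rules for the decisions in $N(a)$. For a possible assignment $y$ to $pred(a)$, define

$$Q_a(y,l)=\max E[u\mid y,\ x_a=l],$$

where the maximum is over the rules of the decisions that succeed $a$. This quantity does not depend on the table or rule of $a$ itself.

**Lemma 4.2.** *In a comparable pair, fix related rules on $N(a)$, and let $1\le l\le m_a$. There are functions $\phi\le_a\phi'$ of the variables in $B\cup N(a)$ such that*

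$$
\begin{aligned}
Q_a(y,l)-Q_a(y,l-1)&=E[\phi\mid y],\\
Q'_a(y',l)-Q'_a(y',l-1)&=E'[\phi'\mid y']
\end{aligned}
$$

*for all $y$ possible in $M$ and all $y'$ possible in $M'$.*

The lemma plays the part of synergy propagation [21, Theorem 7.3]. Here the synergy passes through a group of decisions that are reoptimized on different information.

### 4.4. The comparison theorem

**Theorem 4.3.** *If $(M,M')$ is comparable, $\sigma$ is optimal in $M$, and $\sigma'$ is optimal in $M'$, then $\sigma_d$ and $\sigma'_d$ are related for every decision $d$.*

The proof attaches to both models a circular clock that has no effect on utility. A first decision $d$ reads the clock with error, while all other decisions read it exactly. On half the circle $d$ is free. On the other half it is forced to its lowest action in $M$ and its highest action in $M'$.

If the two circles are offset by half a turn, the rules for $d$ are trivially related. Induction then relates all the other rules, and Lemma 4.2 gives $d$ a strictly stronger incentive in $M'$. Because $d$ reads the clock poorly, this advantage survives when the offset is reduced by one tick. The comparison can therefore be slid around the whole circle. On a large circle, each model's optimal rule appears somewhere on its free half, so those two rules are related.

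## 5. Necessity Results

### 5.1. The graphical condition

For ordinary networks, nesting is exactly what the signs require. Recall that utility may depend on any of the variables.

**Theorem 5.1.** *Let $B=\emptyset$. Every synergistic model on $G$ has a monotone optimal strategy iff every decision observes all of its chance ancestors. When the condition fails, there is a counterexample in which each variable has at most three values.*

Failure takes one of two forms. A decision may have to infer a hidden cause from its effect, and positive influence need not survive this reversal [3]. Or an earlier decision may report a hidden cause, and it pays to reserve the costly message for the rare case. The second failure occurs even with binary variables.

### 5.2. The belief condition

**Theorem 5.2.** *Fix $G$, the domains, and $\pi$. If a decision with at least two values does not have monotone beliefs, then some synergistic model with these data has no monotone optimal strategy.*

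For a nested graph in which each decision has at least two values, Theorems 3.1 and 5.2 thus identify exactly the background distributions that guarantee a monotone optimum.

### 5.3. No further pruning

**Theorem 5.3.** *Let $B=\emptyset$, fix $G$ and the domains, and let $\sigma$ be a monotone strategy. In some synergistic model, every optimal strategy takes the same actions as $\sigma$ for every assignment to the chance variables.*

On a nested graph, a planner who knows only that the model is synergistic may therefore discard all nonmonotone behavior, and nothing more.

## 6. Back to the Treatment Plan

The graph of Section 2.2 is nested. The only nondecision ancestor of $c$ is $z_1$, and both decisions that see $c$ also see $z_1$.

Suppose that the readings are independent given severity, with strictly positive probabilities and monotone likelihood ratios. Then (1) holds, since it holds for each factor of $\pi$. If the model is synergistic, Corollary 3.2 gives an optimal plan in which all four decisions rise with everything they observe. Reasoning from landmark values [21, Section 7.6] is then valid for each clinician separately. Other observations being equal, a reading above normal calls for at least the normal treatment.

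The guarantee is lost if $z_1$ is withheld from the therapist. The dose can then serve to communicate $z_1$ through the response, and the best plan may reverse the internist's rule. Removing one informational link can thus invalidate the pruning, even though no sign has changed.

## 7. Related Work

### 7.1. One decision maker

The monotone decision property comes from Karlin and Rubin [10] and Topkis [17]. Wellman [21] showed how its premises propagate through a network. Serfozo [14] obtained monotone policies for Markov decision processes from supermodularity conditions of the same type as (Y1) and (Y2). These arguments optimize against one state of information at a time.

Influence diagrams with separate information sets were studied by Lauritzen and Nilsson [11], who give conditions for solving them one decision at a time. The example of Section 2.2 does not meet such conditions.

### 7.2. Games with complementarities

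Athey [1] proved the existence of monotone equilibria under single-crossing conditions. Van Zandt and Vives [19] proved that the greatest and least equilibria are monotone under supermodularity and monotone beliefs. When the equilibrium of a common-interest game is unique, it follows that an optimum is monotone; see the survey by Vives [20]. This is the closest earlier result I know. For finite simultaneous decisions, Theorem 3.1 uses the same qualitative hypotheses and removes uniqueness.

Dynamic results such as those of Curtat [4] and Mensch [12] also concern equilibria. Sequential problems are seldom supermodular in their strategies [5], and ours need not be. For example, let a chance variable copy a first decision, and let a costly second decision observe it. Changing the second rule from "never act" to "act when the outcome is high" makes raising the first decision less attractive.

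The noisy clock is adapted from the global games of Carlsson and van Damme [2]. Frankel, Morris and Pauzner [6] use translations of strategies to prove limit uniqueness in such games, and show that noise selects potential maximizers. I borrow both ideas. Here they are applied to one decision at a time, with Lemma 4.2 accounting for the decisions downstream. That lemma uses a standard envelope argument.

### 7.3. Team theory

For Gaussian information and concave quadratic utility, Radner [13] proved that simultaneous decisions have a linear optimum. Ho and Chu [7] extended this to partially nested information, and Witsenhausen [22] had shown that signaling can defeat linearity. Theorems 3.1 and 5.1 form a qualitative counterpart, with synergy in place of quadratic structure and monotone rules in place of linear ones.

Definition 3.2 is modeled on partial nesting but is stricter. In a linear model, a known action can be subtracted from an observation that mixes it with a hidden variable. Ordinal variables permit no such subtraction.

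In decentralized detection, threshold rules are optimal for binary hypotheses with conditionally independent observations [16], while the general problem is NP-hard [18]. Theorem 3.1 requires neither a binary state nor conditional independence, but it does restrict the utility.

## 8. Conclusion

### 8.1. Summary

For finite synergistic models:

- Nested information and monotone beliefs guarantee a monotone global optimum.
- Without background variables, a graph gives this guarantee iff each decision observes all its chance ancestors.
- The belief condition cannot be weakened, and the signs exclude no monotone behavior.

### 8.2. Discussion

These results describe the form of an optimum and do not provide an efficient algorithm. Nesting excludes learning by experiment, in which a decision and a hidden variable jointly produce an observation. The converse in Theorem 5.1 allows ternary variables and utility links to any variable. Additional graphs may have the monotone decision property if all variables are binary or if utility is confined to specified variables.

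## Appendix A. Proofs

The results of Section 3 are deduced from Theorem 4.3, whose proof does not use them.

**Proof of Theorem 3.1.** First replace $G$ by its transitive closure, letting tables ignore their new predecessors. Since $G$ is nested, a decision gains only observations of ancestor decisions. These can be computed from what it already observes, by substituting their rules in topological order. Substitution preserves expected utility and monotonicity. So it suffices to treat the transitive closure.

For $0<\lambda<\rho<1$, define a regular model $M(\rho,\lambda)$ as follows. Mix each table with the uniform distribution, giving the latter weight $\rho$. Let decisions tremble with probability $\rho$, and use the utility $u+\lambda\sum_{d\in D}x_d$.

Give each background variable the relation $\le$. For $\lambda<\lambda'$, the pair $(M(\rho,\lambda),M(\rho,\lambda'))$ is comparable with margin $\lambda'-\lambda$. Indeed, monotone beliefs give (C1), (Y1) gives (C2), and (Y2) gives (C3).

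There are finitely many strategies. So for fixed $\rho$, some $\sigma$ is optimal at two distinct values of $\lambda$. By Theorem 4.3, each of its rules is related to itself, that is, nondecreasing on possible observations. Replace $\sigma_d(y)$ by

$$\max\{\sigma_d(y_0): y_0\le y,\ y_0\text{ possible}\},$$

where an empty maximum is $0$. The new rule is nondecreasing everywhere and unchanged at possible observations.

Now let $\rho\to0$. Some monotone strategy is obtained along an infinite sequence of values of $\rho$. The expected utility of each strategy converges to its value in the original model, so this strategy is optimal there. □

**Proof of Corollary 3.2.** Holley's theorem [8] (see also [9]) states that if positive distributions $\mu,\mu'$ on a finite product of chains satisfy $\mu(x\wedge y)\mu'(x\vee y)\ge\mu(x)\mu'(y)$ for all $x,y$, then $\mu'$ stochastically dominates $\mu$. By (1), the distributions of the unobserved background variables given $z$ and given $z'\ge z$ satisfy this condition. Hence beliefs are monotone. □

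**Proof of Corollary 3.3.** Let $q_n(x)=2^{-n}\lfloor 2^nx\rfloor$. Form the finite model with background $q_n(\theta)$, rounded coordinatewise, actions on the same grid, and utility $u$. It is synergistic. Its beliefs are monotone because the cells of $q_n$ are intervals. By Theorem 3.1 it has a monotone optimum $\sigma^n$, of value $J_n$.

For any Borel strategy $\tau$, martingale convergence gives

$$q_n\big(E[\tau_d(z_d)\mid q_n(z_d)]\big)\to\tau_d(z_d)\quad\text{almost surely}.$$

The left side is a rule in the finite model. Since $u$ is bounded and continuous, $\liminf J_n$ is at least the value of $\tau$.

By Helly's selection theorem, along a subsequence all the functions $\sigma^n_d\circ q_n$ converge pointwise to nondecreasing rules $\sigma_d$. Along that subsequence $J_n$ tends to the value of $\sigma$. Hence $\sigma$ is optimal. □

**Proof of Lemma 4.1.** (1) Since $F_0$ is closed, the remaining variables of $F$ are generated from $y$ by their own tables and rules, and likewise from $y'$. Generate them in topological order.

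Suppose the predecessors of the next variable are related. Its distribution in $M'$ then stochastically dominates its distribution in $M$. For a chance variable this is (C2). For a decision it follows from the related rules and the common tremble. Applying the two quantile functions to one fresh uniform variable keeps the assignments related.

(2) Regularity, (C2) and (C3) are inherited. For (C1), take a decision $d\notin F$. Its new background observation consists of $z$ and the values of $F_0=F\cap pred(d)$.

By transitivity, $F_0$ is closed and all its background predecessors lie in $Z_d$. The probability of the values of $F_0$ given $\theta$ therefore depends on $\theta$ only through $z$. So observing those values does not change the distribution of $\theta$ given $z$. Couple $\theta$ and $\theta'$ by the original (C1), and extend the coupling by part (1). □

Lemma 4.2 and Theorem 4.3 are proved by a joint induction. Let $P(n)$ be Theorem 4.3 for all comparable pairs with at most $n$ foreground variables, with any finite background and any margin. $P(0)$ is vacuous. We show that $P(n)$ implies Lemma 4.2 for variables with at most $n$ successors, and that these together imply $P(n+1)$.

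Both steps use the following observation. If the rules succeeding $a$ are jointly optimal given all other rules, then

$$E[u\mid y,\ x_a=l]=Q_a(y,l) \tag{A.1}$$

for every possible $y$ and every $l$. This is because the conditioning event has positive probability and is observed by every successor of $a$. The successors' rules can be changed on that event without affecting its probability or the utility outside it.

**Proof of Lemma 4.2, assuming $P(n)$.** We use induction on the number $r\le n$ of successors of $a$. The argument includes the case $r=0$, in which the sums below are empty.

Freeze $N(a)$. For $0\le\alpha\le1$, form $M_\alpha$ by deleting $a$ and replacing each remaining table, and the utility, according to

$$f\mapsto(1-\alpha)f|_{x_a=l-1}+\alpha f|_{x_a=l}.$$

Form $M'_\alpha$ in the same way. The pair $(M_\alpha,M'_\alpha)$ is comparable: (C1) is unchanged, and (C2) and (C3) are preserved by convex combination. It has $r$ foreground variables, and its background distributions do not depend on $\alpha$.

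Let $H(\alpha,y)$ be the greatest expected utility in $M_\alpha$ conditional on the assignment $y$ to $pred(a)$. Define $H'$ similarly. Then

$$H(0,y)=Q_a(y,l-1),\qquad H(1,y)=Q_a(y,l).$$

Every remaining foreground variable has $pred(a)$ among its predecessors. Hence an optimal strategy of $M_\alpha$ attains $H(\alpha,y)$ for every possible $y$.

Each $H(\cdot,y)$ is a maximum of finitely many polynomials, one per strategy. Outside a finite set of $\alpha$, its derivative equals that of any polynomial attaining the maximum. The same holds for $H'$. Fix $\alpha$ outside all these finite sets, and choose optimal strategies in $M_\alpha$ and $M'_\alpha$. Their rules are related, by $P(n)$.

Differentiate the conditional expected utility with the strategy held fixed. The product rule gives one term for the utility and one for each table. Summation by parts and (A.1) yield

$$
\frac{\partial H}{\partial\alpha}(\alpha,y)
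=E\Big[\partial_{a,l}u+\sum_{c,k}\partial_{a,l}T_{c,k}(y_c)\,\big(Q_c(y_c,k)-Q_c(y_c,k-1)\big)\ \Big|\ y\Big]. \tag{A.2}
$$

Here $c$ ranges over the chance variables of $M_\alpha$, and $y_c$ is the assignment to the predecessors of $c$. The expectation and the functions $Q_c$ refer to $M_\alpha$ under the chosen strategy.

Each $c$ has fewer than $r$ successors. By induction, applied to $(M_\alpha,M'_\alpha)$, the increments of $Q_c$ and $Q'_c$ are conditional expectations of functions $\phi_{c,k}\le_c\phi'_{c,k}$. The assignment $y_c$ determines both $y$ and $\partial_{a,l}T_{c,k}$. So (A.2) equals $E[\psi\mid y]$, where

$$\psi=\partial_{a,l}u+\sum_{c,k}\partial_{a,l}T_{c,k}\cdot\phi_{c,k}.$$

Define $\psi'$ likewise. At related assignments, both factors in each product are nonnegative and no larger than their primed versions. Together with (C3), this gives $\psi\le_a\psi'$.

Let $\phi_\alpha$ and $\phi'_\alpha$ be the expectations of $\psi$ and $\psi'$ conditional on $B\cup N(a)$. By Lemma 4.1(1), applied to $(M_\alpha,M'_\alpha)$, we have $\phi_\alpha\le_a\phi'_\alpha$. The vector of all the derivatives of $H$ and $H'$ therefore lies in

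$$\mathcal P=\Big\{\big((E[\phi\mid y])_y,\ (E'[\phi'\mid y'])_{y'}\big):\ \phi\le_a\phi'\Big\},$$

where $\phi,\phi'$ range over functions of $B\cup N(a)$. This set does not depend on $\alpha$. It is a linear image of a polyhedron, so it is closed and convex. The integral of the derivative vector over $[0,1]$ is thus also in $\mathcal P$, which is the assertion. □

**Proof of Theorem 4.3.** Assume $P(n)$, and consider a comparable pair with $n+1$ foreground variables. Choose one that has no foreground predecessor. If it is a chance variable, freeze it and apply $P(n)$.

Otherwise it is a decision $d$. It suffices to show that $\sigma_d$ and $\sigma'_d$ are related, for we can then freeze $d$ with these rules and apply $P(n)$ to the rest. We identify rules that agree at all possible observations.

*Step 1: Making the optimal rule unique.* Add $\eta/3$ to $u$ whenever $x_d=\sigma_d(z)$, and add $\eta/3$ to $u'$ whenever $x_d=\sigma'_d(z)$. Among the foreground increments only those in $d$ change, each by at most $\eta/3$. So the pair remains comparable with margin $\eta/3$. Rename this margin $\eta$.

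Let $W(\beta)$ be the best expected utility in $M$ when $d$ uses rule $\beta$, and define $W'$ similarly. There is now $g>0$ such that

$$W(\beta)\le W(\sigma_d)-g\quad\text{for all }\beta\ne\sigma_d,$$

and likewise for $W'$ and $\sigma'_d$. Let $K$ bound both $\max u-\min u$ and $\max u'-\min u'$. Choose positive integers

$$w>2K/\eta,\qquad L>\max\{w,\ 2Kw/g\}.$$

*Step 2: Adding the clock.* Extend both models by background variables $t,s\in\mathbb Z_{2L}$, independent of $\theta$. Here $t$ is uniform and $s=t+e$, where $e$ is independent of $t$ and uniform on $\{1,\dots,w\}$.

Make $t$ a predecessor of every foreground variable except $d$. Make $s$ a predecessor of $d$ and of its successors. The graph remains transitively closed. Tables and utilities ignore the clock.

Let $A=\{1,\dots,L\}$. In the extension of $M$, let $\tau$ be optimal subject to $\tau_d(z,s)=0$ for $s\notin A$. In the extension of $M'$, let $\tau'$ be optimal subject to $\tau'_d(z,s)=m_d$ for $s\notin A$.

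*Step 3: The original rules appear.* We claim that $\tau_d(\cdot,s_0)=\sigma_d$ for some $s_0\in A$.

Conditional on $(t,s)$, the strategy $\tau$ is a strategy of $M$, so its value is at most $W(\tau_d(\cdot,s))$. If the claim failed, the value of $\tau$ would be at most

$$\tfrac12W(\sigma_d)+\tfrac12W(0)-g/2, \tag{A.3}$$

where $0$ denotes the constant rule.

Consider instead the following feasible strategy. Decision $d$ uses $\sigma_d$ when $s\in A$, and $0$ otherwise. The other decisions use a best completion of $\sigma_d$ when $t\in A$, and a best completion of $0$ otherwise. The probability that exactly one of $s,t$ lies in $A$ is at most $w/L$. So this strategy has value at least

$$\tfrac12W(\sigma_d)+\tfrac12W(0)-Kw/L,$$

which exceeds (A.3). This proves the claim. The same argument gives $s'_0\in A$ with $\tau'_d(\cdot,s'_0)=\sigma'_d$.

*Step 4: Sliding.* Call $h\in\mathbb Z_{2L}$ *good* if

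$$\tau_d(z,s)\le\tau'_d(z',s+h)\quad\text{for all }s\text{ and all }z\preceq z'.$$

The shift $L$ is good, because one of $s,s+L$ lies outside $A$. We show that if $h$ is good, then so is $h-1$.

Give each of $t$ and $s$ the relation that pairs $x$ with $x+h$. The clock is independent of $\theta$, and its distribution is invariant under adding $h$ to both coordinates. Hence the extended pair satisfies (C1) and is comparable. Goodness of $h$ says that $\tau_d$ and $\tau'_d$ are related.

Freeze $d$. The other rules of $\tau$ and $\tau'$ are optimal in the resulting models, so by $P(n)$ they are related too.

Return to the unfrozen extended pair. Let $Q,Q'$ be the value functions of $d$, with the rules on $N(d)$ taken from $\tau,\tau'$. Write $\partial_lQ(z,s)=Q(z,s,l)-Q(z,s,l-1)$.

Since $d$ has at most $n$ successors, Lemma 4.2 expresses these increments as conditional expectations of functions $\phi\le_d\phi'$. For $z\preceq z'$, (C1) and Lemma 4.1(1) couple their arguments within $\preceq$, given $(z,s)$ and $(z',s+h)$ respectively. Therefore

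$$\partial_lQ(z,s)+\eta\le\partial_lQ'(z',s+h). \tag{A.4}$$

The successors of $d$ observe $t$, so the maximum defining $Q'$ may be taken separately for each $t$. No table, utility, or rule on $N(d)$ involves $s$. Consequently

$$Q'(z',s,l)=\frac1w\sum_{e=1}^{w}q(z',s-e,l)$$

for a function $q$ with values between $\min u'$ and $\max u'$. Changing $s$ by one changes $Q'$ by at most $K/w$. It thus changes $\partial_lQ'$ by at most $2K/w<\eta$, and (A.4) gives

$$\partial_lQ(z,s)<\partial_lQ'(z',s+h-1)\quad\text{for all }l. \tag{A.5}$$

Put $i=\tau_d(z,s)$ and $j=\tau'_d(z',s+h-1)$. If $s\notin A$ or $s+h-1\notin A$, then $i\le j$ by the constraints.

Otherwise both choices are free. By (A.1), $i$ maximizes $Q(z,s,\cdot)$ and $j$ maximizes $Q'(z',s+h-1,\cdot)$, since the tremble contributes a term independent of the choice. If $i>j$, summing (A.5) over $j<l\le i$ gives

$$0\le Q(z,s,i)-Q(z,s,j)<Q'(z',s+h-1,i)-Q'(z',s+h-1,j)\le0,$$

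which is impossible. Hence $h-1$ is good.

It follows that every shift is good. Taking $s=s_0$ and $h=s'_0-s_0$ shows that $\sigma_d$ and $\sigma'_d$ are related. This establishes $P(n+1)$ and completes the joint induction. □

**Proof of Theorem 5.1.** Sufficiency is Theorem 3.1.

For necessity, let $d$ have an unobserved chance ancestor. Among all directed paths from such ancestors to $d$, choose a shortest one,

$$p\to v_1\to\cdots\to v_r\to d,\qquad r\ge1.$$

The only variable on this path that has $p$ as a direct predecessor is $v_1$.

All variables will be binary unless stated otherwise. Make the chance variables off the path constantly $0$, and let the table of $p$ ignore its predecessors. Let $R$ be the sum of the values of the decisions off the path.

*Case 1: $v_1$ is a chance variable.* By minimality, $d$ observes $v_1$ and $r=1$. Let $p$ be fair. Let $v_1$ be ternary, with distribution $(\frac12,\frac12,0)$ when $x_p=0$ and $(\frac12,0,\frac12)$ when $x_p=1$. Put

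$$u=x_d(3x_p-1)-3R.$$

The model is synergistic. The pair $(p,v_1)$ has four equally likely outcomes and is the only source of randomness. So a strategy under which $R$ is not identically zero earns at most $1-\frac34=\frac14$.

When $R=0$, choosing $x_d=1$ at $x_{v_1}=0,1,2$ contributes $\frac14,-\frac14,\frac12$ respectively. The optimum is therefore $\frac34$, and monotone strategies earn at most $\frac12$.

*Case 2: $v_1$ is a decision.* Let $\Pr(x_p=1)=\frac23$, and let each later chance variable on the path copy the variable before it. Put

$$u=3x_d(2x_p-1)-x_{v_1}-3R.$$

This model is also synergistic. Setting $x_{v_1}=1-x_p$, relaying this value, and inverting it at $d$ earns $2-\frac13=\frac53$.

Under a monotone strategy, every variable is a nondecreasing function of $x_p$. If $R$ is not identically zero, the strategy earns at most $2-1=1$. If $R=0$ and $v_1$ is constant, then $d$ is constant, and the strategy earns at most $1$. In the remaining case $x_{v_1}=x_p$, and it earns at most $2-\frac23=\frac43$. □

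**Proof of Theorem 5.2.** There are observations $z\le z'$ of positive probability, a nondecreasing $\phi$, and a number $\kappa$ with

$$E[\phi\mid z]>\kappa>E[\phi\mid z'].$$

Make all chance variables constantly $0$, and put

$$u=x_d(\phi(\theta)-\kappa)-K\sum_{d'\in D\setminus\{d\}}x_{d'}.$$

This model is synergistic. Since $\theta$ has finitely many values, for large $K$ every optimal strategy keeps the other decisions at $0$ almost surely. Its rule for $d$ then takes the value $m_d$ at $z$ and the value $0$ at $z'$, with all other observations equal to zero. This rule is not monotone. □

**Proof of Theorem 5.3.** Let $f_d(x_C)$ be the action that $\sigma$ produces at $d$ when the chance variables take the values $x_C$. Each $f_d$ is nondecreasing. Let the chance variables be independent and uniform, ignoring their predecessors, and put

$$u=\sum_{d\in D}\big(2x_df_d(x_C)-x_d^2\big)+K\sum_{\{c,c'\}}x_cx_{c'},$$

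where the last sum is over pairs of distinct chance variables.

This function is nondecreasing in each chance variable. It has increasing differences in every pair containing a decision, and for large $K$ in every pair of chance variables as well. So the model is synergistic.

No strategy affects the distribution of $x_C$. For each $x_C$, utility is uniquely maximized by $x_d=f_d(x_C)$ for all $d$, and $\sigma$ attains this maximum. Every optimal strategy must therefore do the same. □

REFERENCES

1. S. Athey, Single crossing properties and the existence of pure strategy equilibria in games of incomplete information, *Econometrica* **69** (2001) 861–889.
2. H. Carlsson and E. van Damme, Global games and equilibrium selection, *Econometrica* **61** (1993) 989–1018.
3. J.S. Carter, A note on incorrect inferences in non-binary qualitative probabilistic networks, arXiv:2208.09344 (2022).
4. L.O. Curtat, Markov equilibria of stochastic games with complementarities, *Games Econ. Behav.* **17** (1996) 177–199.
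5. F. Echenique, Extensive-form games and strategic complementarities, *Games Econ. Behav.* **46** (2004) 348–364.
6. D.M. Frankel, S. Morris and A. Pauzner, Equilibrium selection in global games with strategic complementarities, *J. Econ. Theory* **108** (2003) 1–44.
7. Y.-C. Ho and K.-C. Chu, Team decision theory and information structures in optimal control problems, Part I, *IEEE Trans. Autom. Control* **17** (1972) 15–22.
8. R. Holley, Remarks on the FKG inequalities, *Commun. Math. Phys.* **36** (1974) 227–231.
9. S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities I, *J. Multivariate Anal.* **10** (1980) 467–498.
10. S. Karlin and H. Rubin, The theory of decision procedures for distributions with monotone likelihood ratio, *Ann. Math. Stat.* **27** (1956) 272–299.
11. S.L. Lauritzen and D. Nilsson, Representing and solving decision problems with limited information, *Manage. Sci.* **47** (2001) 1235–1251.
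12. J. Mensch, On the existence of monotone pure-strategy perfect Bayesian equilibrium in games with complementarities, *J. Econ. Theory* **187** (2020) 105026.
13. R. Radner, Team decision problems, *Ann. Math. Stat.* **33** (1962) 857–881.
14. R.F. Serfozo, Monotone optimal policies for Markov decision processes, *Math. Program. Study* **6** (1976) 202–215.
15. V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Stat.* **36** (1965) 423–439.
16. R.R. Tenney and N.R. Sandell, Detection with distributed sensors, *IEEE Trans. Aerosp. Electron. Syst.* **17** (1981) 501–510.
17. D.M. Topkis, Minimizing a submodular function on a lattice, *Oper. Res.* **26** (1978) 305–321.
18. J.N. Tsitsiklis and M. Athans, On the complexity of decentralized decision making and detection problems, *IEEE Trans. Autom. Control* **30** (1985) 440–446.
19. T. Van Zandt and X. Vives, Monotone equilibria in Bayesian games of strategic complementarities, *J. Econ. Theory* **134** (2007) 339–360.
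20. X. Vives, Complementarities and games: New developments, *J. Econ. Lit.* **43** (2005) 437–479.
21. M.P. Wellman, Fundamental concepts of qualitative probabilistic networks, *Artificial Intelligence* **44** (1990) 257–303.
22. H.S. Witsenhausen, A counterexample in stochastic optimum control, *SIAM J. Control* **6** (1968) 131–147.
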